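# Max-Weight with One Decohering Memory in Multipartite Quantum Switches: Universality and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a discrete-time quantum switch in which the Max-Weight policy matches requests with qubits that decohere. In the W-topology, it is known that the longest request queue of a stable system can grow for a while. We ask how complicated such transients can become in larger switches. We allow a request to involve any number of links, and we assume Poisson requests, deterministic qubit generation, and a single link that can store qubits. Stored qubits abandon independently or exchangeably, with rational probabilities.

We show that the backlog of such a switch can follow, up to a time change, any rational vector field that is constant on the cones of a hyperplane arrangement. As a consequence, the stable arrival rates on a line segment can form any effectively open subset of its interior. In particular, there is a fixed switch whose Max-Weight stability region is undecidable. Switches with only two-party requests are not covered.

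## 1. Introduction

A quantum switch shares entangled qubits with its clients, and consumes them to serve requests for entanglement among groups of clients. If unused qubits are lost at the end of every slot, the switch is a classical constrained queueing system. Max-Weight is then stable inside an explicit polytope and unstable outside of it [16, 17], and its fluid trajectories form a nonexpansive subgradient flow [14].

Storage changes this picture, because a decision now affects the schedules available later. Zubeldia, Jhunjhunwala and Maguluri [18] analyzed Max-Weight with geometric qubit lifetimes in the W-topology. They expressed its stability region through the throughputs of completely and partially backlogged systems, and conjectured that a convex hull of such throughputs describes larger networks. They also discovered that the longest queue can have a positive drift in a stable system.

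In the W-topology this anomaly ends when the other queue empties. Our goal is to find out how far it can go: *which motions of the backlog can Max-Weight produce when qubits can be stored?* We work with two extensions proposed in [18], namely multi-party requests and heterogeneous abandonment probabilities. In that setting, one memory is enough to produce every conewise constant motion.

### 1.1. Our contribution

1. **Transient behavior.** For every rational conewise constant vector field, we construct a switch with one memory in which a linear image of the backlog follows that field (Theorem 2).
2. **Stability region.** For every effectively open set $O\subset(0,1)$, we construct a switch and a segment of arrival rates $\lambda(\alpha)$ such that Max-Weight is positive recurrent for $\alpha\in O$ and transient otherwise (Theorem 1). The stability region can therefore be non-monotone and undecidable, and a critical arrival rate can be uncomputable.
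3. **Methodological contribution.** We use the number of qubits that Max-Weight leaves unused to pass information from one slot to the next. Abandonments corrupt this information, but their effect can be inverted exactly in expectation. The main difficulty is to show that the mechanism starts working from every initial state.

### 1.2. Previous work

Bhambay, Vasantam and Walton [3] characterized the capacity region of networks with decision-dependent service, showed that Max-Weight need not attain it, and gave a policy that does. Srikant [15] proposed schedulers based on linear programming. We study the region that Max-Weight itself stabilizes.

Gamarnik [7] and Gamarnik and Katz [8, 9] proved that stability is undecidable for constrained random walks, priority networks and Skorokhod problems. Their systems are deterministic and start from a given state. Undecidability has recently been shown for stationarity of signed Hawkes processes [2] and for Lyapunov stability of polynomial vector fields [12]. In our setting there is no routing, and the policy is fixed in advance as the one that greedily decreases a quadratic function of the backlog.

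Appendix B adapts known devices: Hooper's recursive restarts [11], real encodings of stacks [13], continuous piecewise affine simulation for global stability [4], and computation by piecewise constant and clocked flows [1, 5]. Korda [12] also combines restarts, a clock and a homogeneous lift. Our main new step is the embedding into Max-Weight in Appendix A.

### 1.3. Notation

We write $x^+=\max\{x,0\}$, $x^-=(-x)^+$ and $[x]_a=\min\{x^+,a\}$, coordinatewise for vectors. The norm is the $\ell^1$ norm, and $\mathbf 1$ is the all-ones vector. Positive constants $C$ and $c$ may change from line to line. Symbols introduced in an appendix are local to it.

## 2. Multi-way matching with one memory

### 2.1. Model

A switch has finitely many links and request types. A type $e$ is a set of links, and serving one request of this type consumes a qubit from each of them. Every attempt succeeds. Each link generates a fixed positive number of qubits per slot. Requests of type $e$ arrive as i.i.d. Poisson variables $A_e(t)$ with mean $\lambda_e>0$, independently across types.

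Let $N_e(t)$ be the backlog at the start of slot $t$. Max-Weight serves a nonnegative integer vector $m\le N(t)+A(t)$ that maximizes $\sum_e(N_e(t)+A_e(t))m_e$ subject to the available qubits. Ties are broken by any fixed rule.

One link, the *memory link*, keeps its unused qubits. The other links lose theirs at the end of the slot. As in [18], the abandonment indicators of the kept qubits come from an infinite exchangeable Bernoulli$(\gamma)$ sequence, drawn independently in each slot. Let $\theta=1-\gamma$, and let $\pi_{ij}$ be the probability that $j$ out of $i$ qubits survive. By de Finetti's theorem and Jensen's inequality,
$$\sum_j j\pi_{ij}=\theta i,\qquad \pi_{ii}\ge\theta^i,\qquad \pi_{i0}\ge\gamma^i .$$
Throughout, we fix such a law with $\gamma\in(0,1)$ and all $\pi_{ij}$ rational. Independent abandonments with rational $\gamma$ are an example. We call the resulting system a *one-memory switch*.

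Let $Q(t)$ be the stock of the memory link at the start of slot $t$, after abandonments. The empty state of the Markov chain $(N,Q)$ is accessible from every state. We call the chain positive recurrent if it reaches that state in finite mean time from every state.

### 2.2. Stability region

A set $O\subset(0,1)$ is *effectively open* if some Turing machine lists rational open intervals whose union is $O$.

**Theorem 1.** *For every effectively open $O\subset(0,1)$, there are a one-memory switch and rational vectors $\lambda^0>0$ and $\lambda^1\ge0$ such that the following holds for the arrival rates $\lambda(\alpha)=\lambda^0+\alpha\lambda^1$, $\alpha\in[0,1]$.*

*(i) If $\alpha\in O$, the chain is positive recurrent under Max-Weight.*

*(ii) If $\alpha\notin O$, the chain is transient under Max-Weight.*

*(iii) For every $\alpha$, some policy that ignores the backlog offers each type a service rate strictly larger than its arrival rate.*

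**Corollary 1.** *There is a fixed one-memory switch for which no algorithm decides, given rational arrival rates, whether Max-Weight is positive recurrent.*

*Proof.* Let $H\subset\{1,2,\dots\}$ be the halting set, let $\alpha^*=\sum_{n\in H}4^{-n}$, and take $O=(0,\alpha^*)$. An algorithm for stability would compute $\alpha^*$ by bisection, and hence decide $H$. ∎

*Remark.* For $O=(1/2,1)$, reducing arrival rates destabilizes the switch. If $O$ is the complement of the Cantor set, stability is lost and regained infinitely often along the segment.

## 3. Transient analysis

### 3.1. Conewise constant fields

**Definition 1.** Consider finitely many rational hyperplanes through the origin of $\mathbb R^d$, including all those of the form $v_j=0$ and $v_j=v_k$. Let $\Gamma_1,\dots,\Gamma_K$ be the closed chambers that they cut out. A *conewise constant field* $f$ assigns a velocity $f_i\in\mathbb Q^d$ to each $\Gamma_i$.

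Let $\bar\sigma=64K/(\gamma\theta)$. Given an input $\mu\in[0,1]^d$, a *trajectory* is a Lipschitz path such that, almost everywhere,
$$\dot v\in\operatorname{conv}\{f_i: v\in\Gamma_i\}+[1,\bar\sigma]\,\mu .$$
For a function $\varepsilon(\cdot)$, an *$\varepsilon$-trajectory* is a continuous path for which there are measurable $i(t)$ and $\sigma(t)\in[1,\bar\sigma]$ with
$$\operatorname{dist}(v(t),\Gamma_{i(t)})\le\varepsilon(t),\qquad \Big\|v(t)-v(0)-\int_0^t\big(f_{i(s)}+\sigma(s)\mu\big)ds\Big\|\le\varepsilon(t).$$

For $\mu=0$, trajectories are the Filippov solutions of $\dot v=f(v)$. The input will be a perturbation of the arrival rates, and $\sigma$ will be the number of slots per unit of simulated time. Uniform limits of $\varepsilon$-trajectories as $\varepsilon\to0$ are trajectories, because the right-hand side is bounded, convex and upper semicontinuous [6].

**Definition 2.** The pair $(f,\mu)$ is *draining* if, for some $C$, no trajectory avoids the origin for longer than $C\|v(0)\|$.

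It is *escaping* if there are $v^0$ and $c>0$ with the following property. For every $C$ and all sufficiently large $R$, every $C(R+t)^{2/3}$-trajectory with $\|v(0)-Rv^0\|\le C$ satisfies $\|v(t)\|\ge c(R+t)$ wherever it is defined.

### 3.2. Max-Weight follows any conewise constant field

**Theorem 2.** *For every conewise constant field $f$, there are a one-memory switch, positive arrival rates $\lambda(\mu)$ that are affine and nondecreasing in $\mu$ with rational coefficients, a linear map $v(N)$, and a positively homogeneous Lipschitz function $U(N)\ge0$, such that $\|N\|\le C(U(N)+\|v(N)\|)$ and $v$ maps $\{N\ge0:U(N)=0\}$ onto $\mathbb R^d$. For every $\mu\in[0,1]^d$, we have the following.*

*(i) Let $R\ge1$, $Q(0)=0$, $U(N(0))\le R^{2/3}$, and $\varepsilon(t)=C(R+t)^{2/3}$. Under Max-Weight, with probability at least $1-CR^{-1/3}$, there are an $\varepsilon$-trajectory $\tilde v$ and a nondecreasing time change $\tau$ such that*
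$$U(N(t))+\|v(N(t))-\tilde v(\tau(t))\|\le\varepsilon(t),\qquad t/\bar\sigma-\varepsilon(t)\le\tau(t)\le t,$$
*until the first time that $\|N(t)\|<C\varepsilon(t)$.*

*(ii) If $(f,\mu)$ is draining, the chain is positive recurrent under Max-Weight.*

*(iii) If $(f,\mu)$ is escaping, the chain is transient under Max-Weight.*

*(iv) Some policy that ignores the backlog offers each type a service rate strictly larger than its arrival rate.*

The proof is given in Appendix A, and it has four steps.

1. **Reading.** When the memory is empty and $v\in\Gamma_i$, the heaviest of $K$ "read" schedules leaves exactly $i$ qubits unused.
2. **Writing.** If $j$ of them survive, the heaviest schedule in the next slot is one that needs these $j$ qubits. Since $(\pi_{ij})$ is triangular and invertible, these schedules can be chosen so that the two slots move $v$ by $f_i$ on average.
3. **Keeping the scale.** Reads use the memory wastefully, and the total backlog grows. A competing "store" schedule uses it productively, and the backlog shrinks. Max-Weight alternates between them so that the backlog stays of order $\|v\|$. The function $U$ measures the deviation from this balance.
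4. **Averaging.** A martingale estimate yields an approximate trajectory on an infinite horizon.

It remains to supply the right field.

**Proposition 1.** *For every effectively open $O\subset(0,1)$, there is a conewise constant field $f$ such that, with $\mu_\alpha=(0,\dots,0,1,\alpha)$ and $\alpha\in[0,1]$, the pair $(f,\mu_\alpha)$ is draining if $\alpha\in O$ and escaping otherwise.*

The trajectories of this field spiral around the origin. In each turn they measure $\alpha$ and perform one step of a search for a listed interval that contains it. The spiral expands until the search succeeds, and contracts afterwards. The proof is given in Appendix B. Theorem 1 follows by applying Theorem 2 to this field.

*Remark.* Throughput is defined in [18] as a limit inferior, and here the limit need not exist. For $\alpha\notin O$, Theorem 2(i) and Appendix B.5 show that, with positive probability, $v_1(N(t))/t$ has a positive limit superior and a negative limit inferior. On that event, the average departure rate of some type does not converge.

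## 4. Conclusions and future work

A single decohering memory lets Max-Weight follow any rational conewise constant field. Hence no convex or decidable description of its stability region extends to all multi-party switches, whether it uses backlogged throughputs or not.

Our switches are very large, and their requests involve many links. We leave the following questions open.

(i) Is stability decidable when every request involves two links?

(ii) Does Theorem 1 remain true when all links have the same abandonment probability $\gamma<1$?

(iii) What is the smallest switch whose throughputs fail to converge?

## Appendix A. Proof of Theorem 2

### A.1. Construction of the switch

**The chambers as maximizers.** For $x=(x_0,\dots,x_d)$, let $Y=\sum_kx_k$ and $Px=(x_k-x_0)_{k=1}^d$. Let $\varphi(x)=\sum_\ell|\ell(Px)|$, where $\ell$ ranges over integer linear forms defining the hyperplanes. Choose an integer $c_0\ge1$ such that $\varphi$ is $c_0$-Lipschitz. For a positive integer $\nu$ to be fixed shortly, set $v=Px/\nu$ and
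$$\eta(x)=\nu\Big[\varphi(x)+2(d+1)(c_0+1)\big(\max_kx_k-\min_kx_k\big)-c_0Y\Big].$$
This function is convex, and equals a linear form $\rho_i\cdot x$ when $v\in\Gamma_i$. Thus $\eta=\max_i\rho_i\cdot x$, with integer vectors $\rho_i$. It has four properties.

- (E1) $\eta(x+t\mathbf 1)=\eta(x)-\kappa t$, where $\kappa=\nu c_0(d+1)$.
- (E2) $\eta$ is nonincreasing in $x_k$ as long as $x_k$ is not a largest coordinate.
- (E3) If $x\ge0$ and $\min_kx_k\le\frac12\max_kx_k$, then $\eta\ge Y$. If $\eta(x)=0$, then $x\ge0$.
- (E4) If $\rho_i\cdot x\ge\eta(x)-\varepsilon$, then $\operatorname{dist}(v,\Gamma_i)\le C\varepsilon$.

The first three follow directly from the definition. In (E4), every inequality defining $\Gamma_i$ is violated by at most $\varepsilon$, and the distance to a polyhedron is at most a constant times the largest violation [10].

**Inverting the abandonments.** Fix an integer $J\ge2K/\theta$. Define $\omega_1,\dots,\omega_J\in\mathbb Q^{d+1}$ by $\omega_j=0$ for $K<j<J$, and
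$$\rho_i+\sum_{j=1}^i\pi_{ij}\omega_j=-\nu(0,f_i)\quad(i\le K),\qquad \sum_{j=1}^J\pi_{Jj}\omega_j=0. \tag{1}$$
This system is triangular with positive diagonal. Its solution is proportional to $\nu$, and we choose $\nu$ to make it integral. Set
$$S=J+1,\quad a=\gamma/4,\quad c_*=a\theta/8,\quad b=a+c_*,\quad\beta=1+\theta/4 .$$
Then $b-\beta a=-c_*$ and $\bar\sigma=2K/c_*$.

Let $g$ be a large integer, let $M$ be a much larger even integer, and put $B_j=gj+\frac M2(j-K)^+$. Constants in $O(\cdot)$ do not depend on $M$, whereas $C$ and $c$ may. None depends on the state or on $\mu$.

**Types.** There is a *memory group* of $2S$ types, with total backlog $z$ and total arrival rate $S-a$. There are also *data groups* $k=0,\dots,d$ of $2SM^3$ types each. Group $k$ has total backlog $x_k$ and total arrival rate $(2J+b)M+\nu\mu_k$, where $\mu_0=0$. Rates are split evenly within each group.

**Schedules.** A schedule $(s,w)$ allows one service for each of up to $S+s$ types of the memory group and up to $2JM-Ms+w_k$ types of data group $k$. We use the following list.

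| Name | $s$ | $w$ |
|---|---|---|
| neutral | $0$ | $0$ |
| read $i$, for $1\le i\le K$ | $-i$ | $\rho_i$ |
| store | $-J$ | $0$ |
| write $j$, for $1\le j\le J$ | $j$ | $B_j\mathbf 1+\omega_j$ |

For large $M$, every allowance is positive and smaller than the size of its group.

**Links.** Each type has a private link that generates one qubit per slot. For each minimal set $E$ of types that no schedule allows, a link used exactly by the types in $E$ generates $|E|-1$ qubits per slot. These links permit precisely the sets allowed by some schedule. The memory link generates $S$ qubits per slot and is used exactly by the memory group.

Max-Weight thus selects a schedule and serves the longest nonempty queues of each group, as far as the schedule and the stock permit. Let $D^2$ be the sum, over all types, of the squared deviation of the backlog from its group mean. Let $\zeta=M^2z-Y$. With stock $q$, the weight of $(s,w)$ multiplied by $2SM^3$ equals a term common to all schedules, plus the *score*
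$$M\min\{s,q\}\,\zeta-M(s-q)^+Y+w\cdot x, \tag{2}$$
plus an error of at most $CD$. Here all backlogs are taken at the time of the decision.

**The function $U$.** Define
$$h=\zeta-\Big(\max_i\frac{\rho_i\cdot x}{Mi}\Big)^+,\qquad \xi_1=\eta-\frac{\kappa h}M,\qquad\xi_2=\eta-\frac{\beta\kappa h}M,$$
$$V=\sqrt M\,h^2+(\xi_1^+)^2+(\xi_2^-)^2,\qquad U=\sqrt{V+\Theta D^2},$$
where $\Theta$ is chosen in Lemma 2. Then $U$ is Lipschitz, and it is comparable to $|h|+|\eta|+D$ and to $|\zeta|+|\eta|+D$.

The definition of $\eta$ gives $Y\le C(\|v\|+|\eta|)$, so $\|N\|\le C(U+\|v\|)$. Given any $v$, (E1) and (E3) provide $x\ge0$ with $Px=\nu v$ and $\eta=0$. Taking $z=Y/M^2$ and even groups gives $U=0$.

### A.2. Cycles

A *cycle* runs from one slot with $Q=0$ to the next. Let $L$ be its length, and let $T$ be $L$ plus the number of requests that arrive during it. Given the past, the next stock has mean at most $\theta(Q+S)$, and it vanishes with probability at least $\gamma^{Q+S}$. Hence $L$ has an exponential tail, uniformly in the backlog and in $M$. For fixed $M$, all moments of $T$ are bounded.

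State variables now refer to the start of the cycle, and $\Delta$ denotes an increment over it. The error in (2) is then at most $C(D+T)$ throughout the cycle. Wald's identity gives $\mathbb E|\Delta z|=O(1)$ and $\mathbb E\|\Delta x\|=O(M)$, so
$$\mathbb E|\Delta h-M^2\Delta z|=O(M),\qquad \mathbb E|\Delta\xi_1|+\mathbb E|\Delta\xi_2|=O(M). \tag{3}$$

We name a cycle after its first schedule. Let $f_*$ equal $f_i$ if that schedule is read $i$, and zero if it is not a read. Put $C_0=2\max_i\|\rho_i\|$, so that $2|\eta|\le C_0Y$.

**Lemma 1.** *There is $\delta>0$ such that, if $M|\zeta|\le C_0Y$ and $1+D\le\delta Y$, then*
$$\mathbb E\Delta\xi_1\le-\kappa c_*M/2+O(M)\,\mathbb P(\text{store}). \tag{4}$$
*If moreover $\eta<Y$, then*
$$\mathbb E\Delta\xi_2\ge\kappa M\big(c_*\mathbb EL/2-K\,\mathbb P(\text{read})\big),\qquad \big\|\mathbb E[\Delta v-f_*-L\mu]\big\|\le C/Y. \tag{5}$$

*Proof.* The event $T>\sqrt Y$ contributes at most $C/Y$ to every expectation below. Suppose that it does not occur. Since $z\ge Y/(2M^2)$, no queue of the memory group empties when $\delta$ is small.

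At stock $q$, the score of write $j$, including its error, is within $C_1Y$ of $(B_j-M(j-q)^+)Y$. All other scores are within $C_1Y$ of zero. Here $C_1$ depends on neither $g$ nor $M$. Take $g>2C_1$ and $M\ge4g$, so that $g\le B_{j+1}-B_j\le M-g$. Then no write is selected at stock zero, and write $q$ is selected at every stock $1\le q\le J$.

Therefore the cycle begins with neutral, read $i$, or store, which leaves $q=0$, $i$, or $J$ qubits respectively. If $j\ge1$ of them survive, the cycle ends with write $j$, which empties the memory.

Centered arrivals contribute zero in expectation, and $j$ has law $\pi_{q\cdot}$ given the first slot. Replace arrivals by their means, and suppose for now that all allowed services are used. Given the first schedule, (1) yields the mean increments
$$\overline{\Delta z}=\gamma q-a\bar L,\qquad \overline{\Delta x}=\big(M(b\bar L-\gamma q)-\bar B\big)\mathbf 1+\nu(0,f_*+\bar L\mu), \tag{6}$$
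where $\bar L=2-\pi_{q0}$ and $\bar B=\sum_j\pi_{qj}B_j$.

We have $\bar B=O(1)$ unless the cycle is a store. For a store, Jensen's inequality gives $\bar B\ge M(\theta J-K)/2\ge M\theta J/4$. It follows that
$$\overline{\Delta x_0}/M+\overline{\Delta z}\ \ge\ c_*\bar L-O(1)1_{\text{store}}-O(1/M),$$
$$\overline{\Delta x_0}/M+\beta\,\overline{\Delta z}\ \le\ -c_*\bar L+K1_{\text{read}}+O(1/M). \tag{7}$$

The arrivals to a data group have standard deviation $O(\sqrt M)$ per slot. By (E1), $\mathbb E|\Delta\eta+\kappa\Delta x_0|=O(\sqrt M)$. Together with (3) and (6), these inequalities give (4) and (5) for large $M$.

It remains to consider unused services. They occur only in data groups with backlog at most $C(D+T)$, which are not the largest. By (E2) they can only lower $\eta$, so (4) still holds. If $\eta<Y$, then (E3) shows that they do not occur. ∎

### A.3. Drift of $U$

**Lemma 2.** *For a suitable $\Theta$, we have $\mathbb E\Delta U\le-c$ whenever $U\ge C$.*

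*Proof.* In every slot and every nonempty group, a longest queue is served and a shortest one is not. Service therefore changes the group's contribution to $D^2$ by at most $C-c(\max-\min)$, where the extremes are over its queues. Arrivals add at most $C$ in expectation, because their rates are equal. Hence
$$\mathbb E\Delta(D^2)\le-cD+C .$$

Let $W=|h|+|\eta|$. We claim that $\mathbb E\Delta V\le-W$ eventually along any sequence of states with $W\to\infty$ and $D=o(W)$. Since $|\mathbb E\Delta V|\le C(1+W)$ always, the claim implies $\mathbb E\Delta V\le-W+C(1+D)$ in every state. For large $\Theta$ we then get $\mathbb E\Delta(U^2)\le-cU+C$, and the lemma follows from $\Delta U\le\Delta(U^2)/(2U)$.

To prove the claim, we use
$$\mathbb E\Delta V\le2\sqrt M\,h\,\mathbb E\Delta h+2\xi_1^+\mathbb E\Delta\xi_1-2\xi_2^-\mathbb E\Delta\xi_2+C .$$
With probability tending to one, the errors in the scores are $o(W)$. We may assume that $h/W$ converges.

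Suppose that its limit is positive. Then all reads and the store lose to neutral, and $M^2z\ge h$. The cycle lasts one slot and uses $S$ qubits, so $\mathbb E\Delta z=-a+o(1)$.

Suppose that its limit is negative. Then a read or the store has score at least $M|h|$, while neutral and the writes have nonpositive scores at stock zero. The first slot thus leaves a qubit unused, as does every slot of the cycle other than the last. At least $L/2$ slots leave a qubit, so the mean number of abandonments is at least $\gamma\,\mathbb EL/2-o(1)$. All $SL$ generated qubits either are used or abandon. Therefore
$$\mathbb E\Delta z\ge(\gamma/2-a)\,\mathbb EL-o(1)\ge a-o(1).$$

By (3), in both cases, and trivially when the limit is zero,
$$h\,\mathbb E\Delta h\le-aM^2|h|/2+o(W).$$

**Case (a): $|\eta|\le M^{5/4}|h|$.** By (3),
$$\mathbb E\Delta V\le-aM^{5/2}|h|+O(M^{9/4})|h|+o(W)\le-W .$$

In the two remaining cases, $M|\zeta|\le M|h|+|\eta|\le C_0Y$ and $W\le2|\eta|\le C_0Y$, so Lemma 1 applies. Both $\xi_1$ and $\xi_2$ have the sign of $\eta$ and absolute value at least $|\eta|/2$.

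**Case (b): $\eta>M^{5/4}|h|$.** We have $\zeta\ge\eta/(MK)-|h|\ge\eta/(2MK)$. The store loses to neutral with probability tending to one. By (4),
$$\mathbb E\Delta V\le-\kappa c_*M\eta/2+o(W)\le-W .$$

**Case (c): $\eta<-M^{5/4}|h|$.** Now $\zeta=h$, and every read has score at most $\eta+MK|h|\le\eta/2$. Thus $\mathbb P(\text{read})\to0$. By (5),
$$\mathbb E\Delta V\le-\kappa c_*M|\eta|/2+o(W)\le-W .\qquad∎$$

### A.4. Completing the proof of Theorem 2

A subscript $n$ now refers to cycle $n$, and $\varepsilon_n=(R+n)^{2/3}$. Consider the four processes
$$U_n,\qquad\|N_n\|,\qquad v_n-\sum_{k<n}(f_{*,k}+L_k\mu),\qquad\frac{\xi_{2,n}}{\kappa M}+\sum_{k<n}\Big(K1_{\text{read},k}-\frac{c_*L_k}2\Big).$$
Their increments have bounded conditional second moments. Let $\mathcal G$ be the event that $T_n$ and the martingale parts of all four processes are at most $\varepsilon_n$ in norm, for every $n$. The Hájek–Rényi inequality for martingales and Markov's inequality give
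$$\mathbb P(\mathcal G^c)\le C\sum_n\varepsilon_n^{-2}\le CR^{-1/3}.$$
On $\mathcal G$, we apply Lemma 2 from the last visit of $U$ to $[0,C]$, or from time zero if there is none. This gives the first of the bounds
$$U_n\le(U_0-cn)^++C\varepsilon_n,\qquad\|N_n\|\le\|N_0\|+Cn+\varepsilon_n. \tag{8}$$
The second holds because the mean increments are bounded.

**Approximate trajectories.** Call an interval of cycles a *stretch* if $U_n\le C\varepsilon_n$ and $\|N_n\|\ge C'\varepsilon_n$ throughout it. When $C'$ is large compared with $C$, all hypotheses of Lemma 1 hold on a stretch. On $\mathcal G$, every subinterval of a stretch that ends at cycle $n$ satisfies the following.

- By the first part of (5) and $|\xi_2|\le CU$, its number of slots is at most $\bar\sigma$ times its number of reads, plus $C\varepsilon_n$.
- By the second part of (5) and $\sum_{k\le n}1/\varepsilon_k\le C\varepsilon_n$, its increment of $v$ is within $C\varepsilon_n$ of $\sum(f_*+L\mu)$.
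- A selected read $i$ is at least as heavy as every other read. By (2) and (E4), $\operatorname{dist}(v,\Gamma_i)\le C\varepsilon_n$ at that moment.

Let $\tilde v(t)$ and $\Sigma(t)$ be the value of $v$ and the number of elapsed slots after the $t$-th read cycle of the stretch, interpolated linearly. The function $\min_{s\le t}\{\Sigma(s)+\bar\sigma(t-s)\}$ is within $C\varepsilon_n$ of $\Sigma(t)$, and its derivative $\sigma(t)$ lies in $[1,\bar\sigma]$. At most $C\varepsilon_n$ slots separate consecutive reads. Hence $\tilde v$ is a $C\varepsilon_n$-trajectory up to cycle $n$, and it stays within $C\varepsilon_n$ of $v$.

**Proof of (i).** By (8), the cycles form a stretch until $\|N_n\|<C'\varepsilon_n$. If $t$ reads precede cycle $n$, then $n\le\bar\sigma t+C\varepsilon_n$, so $R+n\le C(R+t)$. Thus $\tilde v$ is a $C(R+t)^{2/3}$-trajectory. Take $\tau$ to be the number of completed read cycles. Within cycle $n$, the backlog moves by at most $CT_n\le C\varepsilon_n$.

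**Proof of (ii).** Let $R=\|N_0\|$. By (8), there is $n_0\le CR$ such that, on $\mathcal G$, we have $\|N_{n_0}\|\le CR$ and $U_n\le C\varepsilon_n$ for $n\ge n_0$.

Fix a large integer $C_2$, and suppose that $\|N_n\|>R/4$ for all $n\le C_2R$. For large $R$, the interval $[n_0,C_2R]$ is then a stretch. It contains at least $(C_2R-n_0)/\bar\sigma-o(R)$ reads, and $\|v\|\ge cR$ throughout it. If this were possible on $\mathcal G$ for arbitrarily large $R$, we could rescale time and space by $R$ and pass to a uniform limit along a subsequence. The limit would be a trajectory that starts at norm at most $C$ and avoids the origin for time $(C_2-C)/\bar\sigma$. For large $C_2$, this contradicts draining.

Let $n^*$ be the first $n$ with $\|N_n\|\le R/4$, capped at $C_2R$. For large $R$, the Cauchy–Schwarz inequality gives
$$\mathbb E\|N_{n^*}\|\le R/4+CR\,\mathbb P(\mathcal G^c)^{1/2}\le R/2 .$$
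Along the iterates of this stopping rule, $2C_2\|N_n\|+n$ is therefore a supermartingale until the chain enters a fixed finite set. Cycles have bounded conditional mean length, the stock vanishes in finite mean time from any state, and the empty state is accessible. Positive recurrence follows.

**Proof of (iii).** Choose $N^0\ge0$ with $U(N^0)=0$ and $v(N^0)=v^0$. Arrivals are Poisson and each type is served at most once per slot. Thus a state with $Q=0$ and $\|N-RN^0\|\le C$ is accessible from the empty state.

Start there, with $R$ large. On $\mathcal G$, suppose that $n$ is the first cycle with $\|N_n\|<C'\varepsilon_n$. The proof of (i) and the escaping property give $\|v_n\|\ge c(R+n)-C\varepsilon_n$, a contradiction. With positive probability the chain therefore never returns to the empty state. Since that state is accessible from everywhere, all states are transient.

**Proof of (iv).** Begin each cycle with the store with probability $p$, and with neutral otherwise. Follow with write $j$ if $j\ge1$ stored qubits survive. Choose types uniformly within groups, and ignore any qubits that were offered to empty queues.

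The mean excess of arrivals over offered services is given by (6). Since $-a<0<\gamma J-2a$, some $p\in(0,1)$ makes it zero for the memory group. By (7), it is then at most $-c_*M+O(1)<0$ for every data group. A slightly smaller $p$ makes it negative for all groups. ∎

## Appendix B. Proof of Proposition 1

### B.1. A machine that restarts from every configuration

A binary word, read from the top of a stack, denotes the closed dyadic interval of numbers whose expansion begins with it. Let $\mathcal M$ be a Turing machine that runs forever from a blank tape and has two binary output stacks, which it never pops when they are empty. It *displays* two intervals $[a,a']$ and $[b,b']$ by holding their words on these stacks and entering a special state.

Since $O$ is effectively open, we can choose $\mathcal M$ so that:

- every display has $a'<b$ and $(a,b')\subset O$;
- every $\alpha\in O$ lies in $(a',b)$ for some display.

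We simulate $\mathcal M$ by a machine $\mathcal S$ with a finite control and finitely many infinite stacks. These hold the two halves of the tape, the outputs, a log, return information, and two words $X_0,X_1$ over $\{1,\#\}$. In one step, $\mathcal S$ reads the top symbols and pushes or pops at most one symbol per stack.

To *open* a simulation is to save the simulated state, push end markers on the tape stacks, and restart $\mathcal M$ above them. To *close* it is to reverse this. Simulated steps are logged so that they can be undone. Each of these operations takes boundedly many steps, whatever the stacks contain. When a simulated step produces a display, $\mathcal S$ passes through a display state.

Following the idea of Hooper [11], we define the procedure $\mathrm{Run}(j)$, for $j\in\{0,1\}$:

1. Push $\#$ on $X_{1-j}$, and open a simulation.
2. While the top of $X_j$ is 1: pop it, call $\mathrm{Run}(1-j)$, push 1 on $X_{1-j}$, and simulate one step.
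3. While the top of $X_{1-j}$ is 1: pop it, call $\mathrm{Run}(1-j)$, push 1 on $X_j$, and undo one step.
4. Pop $X_{1-j}$, close the simulation, and return.

The main loop repeats "call $\mathrm{Run}(0)$, then push 1 on $X_0$" forever. A return from $\mathrm{Run}(j)$ resumes just after the call in the main loop, or in line 2 or 3 of $\mathrm{Run}(1-j)$, as the return stack indicates.

The *budget* of $X_j$ is the number of 1s above its first $\#$, possibly infinite. The budget of a call $\mathrm{Run}(j)$ is that of $X_j$ when the call is made.

**Lemma 3.** *(a) Started in the main loop with $\#$ on top of $X_0$, the machine $\mathcal S$ never pops an initial symbol, and all its displays are displays of $\mathcal M$.*

*(b) From every configuration and for every $k$, some call simulates the first $k$ steps of $\mathcal M$.*

*Proof.* A call with finite budget $n$ makes calls with budgets $0,\dots,n-1$ in line 2 and $n-1,\dots,0$ in line 3. By induction, it simulates $n$ steps correctly, restores all stacks, and returns. This proves (a). It also shows that a call with budget at least $k$, even an infinite one, simulates $k$ steps.

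For (b), suppose that all calls in a run have budget below $k$. They all return and restore the stacks. Successive calls have increasing budgets in the main loop and in line 2, and decreasing finite budgets in line 3. Hence the run never enters the main loop, and every loop that it enters terminates. It must therefore return forever through the procedures recorded on the initial return stack.

Suppose that $\mathrm{Run}(j)$ returns with budget $n$ on $X_j$. The resumed $\mathrm{Run}(1-j)$ pushes a 1 and later completes line 3, so it returns with budget at least $n+1$ on $X_{1-j}$. If $n\ge1$, it makes a call with budget at least $n-1$ on the way. The budgets of calls are thus unbounded, a contradiction. ∎

### B.2. A piecewise affine map

Number the control states and the symbols of each stack from zero. Take an odd base $m$ large enough that the disjoint intervals $I_s=[(2s+1)/m,(2s+2)/m]$ lie in $[0,1]$ for all these numbers $s$.

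We use a point $w$ of a unit cube, with one coordinate for the control, one for each stack, and two further coordinates $o_1,o_2$. Let $\Omega$ be the set where the control and stack coordinates all lie in intervals of valid states and symbols. It is a finite union of disjoint closed boxes. On each box, a step of $\mathcal S$ acts affinely:

- The control coordinate moves to the midpoint of the interval of the next state.
- Pushing $s$ maps a stack coordinate $t$ to $(2s+1+t)/m$, and popping inverts this map.
- Pushing the digit $s$ on output stack $k$ also maps $o_k$ to $(s+o_k)/2$, and popping it maps $o_k$ to $2o_k-s$.

In each coordinate, take the maximum over boxes of the affine map minus a large multiple of the distance to the box, and clip the result to $[0,1]$. This defines a continuous, rational, piecewise affine self-map $F$ of the cube. On $\Omega$ it agrees with the clipped step.

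Let $\chi$ be a continuous, rational, piecewise affine function of the control coordinate, equal to 1 on the intervals of display states and to 0 on those of other states. Define
$$\psi(w,\alpha)=\operatorname{dist}(w,\Omega)+\min\{\alpha-o_1,\ o_2-\alpha,\ \chi(w)\}^+ .$$
For $u=(w,y)$ with $y\in[0,1]$, define
$$\hat F(u,\alpha)=\big(F(w),\ \min\{1,\,y+\psi(w,\alpha)\}\big).$$

**Lemma 4.** *(a) If $\alpha\in O$, there is $k$ such that $k$ iterations of $\hat F(\cdot,\alpha)$ give $y=1$ from every starting point.*

*(b) If $\alpha\notin O$, there are $u^0$ and $\delta>0$ such that $\|u_0-u^0\|\le\delta$ and $\|u_{n+1}-\hat F(u_n,\alpha)\|\le\delta(2m)^{-n}$ imply that the last coordinate of every $\hat F(u_n,\alpha)$ is at most $1/8$.*

*Proof.* (a) We first show that every orbit of $F$ meets $\{\psi>0\}$. This is clear if the orbit leaves $\Omega$. Otherwise, decode each initial stack coordinate for as long as its digits are valid, and complete the stack arbitrarily. The orbit mirrors the run of $\mathcal S$ from this configuration.

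By Lemma 3(b), a newly opened simulation eventually displays intervals with $a'<\alpha<b$. Its output words were pushed after it was opened, so $o_1\le a'$ and $o_2\ge b$. Thus $\psi>0$ at that step.

By compactness, there are $k_0$ and $c>0$ such that $\sum_{n<k_0}\psi(F^nw,\alpha)\ge c$ for all $w$. The claim follows.

(b) Each stack coordinate, and each $o_k$, is the result of pushing a finite word onto a *tail* in $[0,1]$. Let $u^0$ encode the start in Lemma 3(a), with one symbol per stack, empty words for $o_1$ and $o_2$, all tails equal to $1/2$, and $y=0$.

The map $F$ changes only the words, which have length at most $n+1$ at time $n$. The errors move each tail by at most
$$m\delta+\sum_nm^{n+2}\delta(2m)^{-n}<1/2$$
when $\delta$ is small. The points therefore stay in $\Omega$ and encode the true run. At a display we have $(o_1,o_2)\subset O$, so $\psi$ vanishes at every step. Hence $y\le3\delta$. ∎

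### B.3. The field

The coordinates of $v$ are a *clock* $(v_1,v_2)$ and *registers*. The registers are two vectors $u$ and $u'$ of the dimension above, and three scalars $\hat\alpha,p_0,p_1$. The input $\mu_\alpha$ equals 1 on $p_0$ and $\alpha$ on $p_1$. Let $y$ be the last coordinate of $u$, let $r=|v_1|+|v_2|$, and let $G=16m^3$.

| Quadrant of the clock | Clock velocity | Registers |
|---|---|---|
| I | $(-1,1)$ | $u'$ tracks $Gr\,\hat F([u/r]_1,[\hat\alpha/r]_1)$ |
| II | $(-1,-1)$ | $u$ tracks $[u']_{Gr}$, and $\hat\alpha,p_0,p_1$ track $0$ |
| III | $(1,-1)$ | if $p_0<r/2$, then $\hat\alpha$ tracks $[2Gp_1]_{Gr}$ |
| IV | $(G,1)$ if $2y<v_1-Gv_2$, and $(\frac12,1)$ otherwise | none tracks |

A tracking coordinate moves toward its target at speed $\Lambda$. Any other register coordinate has velocity zero, unless its absolute value exceeds $4Gr$. In that case it moves toward zero at speed $\Lambda$.

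All these tests compare homogeneous, rational, piecewise linear functions. The velocity is therefore constant on the chambers of an arrangement as in Definition 1. This arrangement, and hence $\bar\sigma$, does not depend on $\Lambda$. We set $\Lambda=20G^2\bar\sigma$.

### B.4. Draining

Let $\alpha\in O$, and consider any trajectory. Since $|\dot r|\le2G$, the excess of the absolute value of a register coordinate over $4Gr$ decreases at rate at least $\Lambda-\bar\sigma-8G^2\ge1$ while it is positive. After time $\|v(0)\|$, all registers thus stay in $[-4Gr,4Gr]$, and $r=0$ implies $v=0$.

If $r>0$, the clock crosses each half-axis transversally, and reaches the positive $v_1$-axis within time $4r$. Call a full turn from this half-axis a *round*. A round that starts at $(r,0)$ spends time $r$ in each quadrant. Let $\bar u=[u/r]_1$ and $\bar\alpha=[\hat\alpha/r]_1$ at its start, and write $(w',y')=\hat F(\bar u,\bar\alpha)$.

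- In quadrant I the target of $u'$ is constant, and $u'$ reaches it.
- In quadrant II, $u$ reaches $Gr(w',y')$, and $\hat\alpha,p_0,p_1$ reach zero.
- In quadrant III we have $\dot p_0=\sigma\ge1$ and $p_1=\alpha p_0$ until $p_0=r/2$. The target of $\hat\alpha$ moves more slowly than $\Lambda$, so $\hat\alpha$ follows it and stops at $G\alpha r$.
- In quadrant IV the radius is at least $r/2$, so $u$ and $\hat\alpha$ do not move. The quantity $v_1-Gv_2-2y$ starts at $Gr(1-2y')$, never increases, and is constant while it is positive.

The new radius $r'$ therefore lies in $[r/2,Gr]$. It equals $Gr$ if $y'<1/2$, and $r/2$ if $y'>1/2$.

If $r'=Gr$, the next round starts with $\bar u=(w',y')$ and $\bar\alpha=\alpha$. By Lemma 4(a), this can happen in at most $k+1$ consecutive rounds. If $r'<Gr$, then $y'\ge1/2$, so the next $\bar u$ has last coordinate above $1/2$. From then on, every round halves the radius. The durations of all rounds sum to at most $C\|v(0)\|$, and at that time $v=0$. Hence the pair is draining.

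### B.5. Escaping

Let $\alpha\notin O$. In this subsection, constants in $O(\cdot)$ depend only on $f$.

**One approximate round.** Consider an $\varepsilon$-trajectory with constant $\varepsilon$ and with $\varepsilon/r$ small. Suppose that it starts with $v_1=r$ and $|v_2|\le\varepsilon$, with $u$ and $\hat\alpha$ within $r/4$ of $[0,r]$, and with all registers at most $5Gr$ in absolute value. Define $\bar u,\bar\alpha,w',y'$ as before, and suppose that $y'\le1/4$. The description of a round then holds with errors $O(\varepsilon)$, for three reasons.

First, near each half-axis the transversal clock velocity has a fixed sign and absolute value at least $1/2$. The same is true of $p_0$ near $r/2$ in quadrant III. Each change of rules therefore takes time $O(\varepsilon)$, and affects every coordinate by $O(\varepsilon)$.

Second, between these changes every target stays within $O(\varepsilon)$ of a function with slope at most $2G\bar\sigma$. A tracking coordinate approaches an $O(\varepsilon)$-neighborhood of that function at rate at least $\Lambda/2$, and then stays there. The coordinates of $u$, $u'$ and $\hat\alpha$ that are being held for later use move by $O(\varepsilon)$, and $p_1=\alpha p_0+O(\varepsilon)$ during the measurement.

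Third, in quadrant IV we have $v_1-Gv_2-2y\ge Gr/2-O(\varepsilon)$, so the clock velocity is $(G,1)$.

When $v_2$ returns to zero at the end of the round, the elapsed time is $4r+O(\varepsilon)$, and
$$v_1=Gr+O(\varepsilon),\qquad u=Gr\,\hat F(\bar u,\bar\alpha)+O(\varepsilon),\qquad\hat\alpha=G\alpha r+O(\varepsilon).$$
The bounds on the registers hold again, with the new radius.

**Iteration.** Let $v^0$ have clock $(1,0)$, $u=u^0$, $\hat\alpha=\alpha$, and all other registers zero. Consider a $C(R+t)^{2/3}$-trajectory that starts within $C$ of $Rv^0$, and let $r_n$ be the value of $v_1$ at the start of round $n$.

We argue by induction on $n$. The preceding rounds give $r_n\ge(G/2)^nr_0=(2m)^{3n}r_0$, so $R+t\le12r_n$ during round $n$. The relative error in this round is therefore at most
$$Cr_n^{-1/3}\le CR^{-1/3}(2m)^{-n}.$$
Since $\hat F$ is Lipschitz in $\alpha$, the points $\bar u_n$ satisfy the hypothesis of Lemma 4(b) when $R$ is large. Thus $y'\le1/4$ in the next round too, and the induction continues.

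Throughout round $n$ we have $\|v(t)\|\ge r_n/2\ge(R+t)/24$. Hence the pair is escaping. ∎
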